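# Federated Learning Under $p$-th Order Data Heterogeneity: Tight Communication Bounds for Many Clients in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether stronger similarity between clients can improve the rates of SABER, a method for non-convex federated learning under second-order data heterogeneity $\delta$. With $M$ clients and initial gap $\Delta$, we prove that finding an $\varepsilon$-stationary point takes $\Omega(M+\sqrt M\delta\Delta\varepsilon^{-2})$ client contacts, even when the losses differ only by quadratics. The bound allows unlimited local computation and arbitrary messages. It requires $M$ above a large constant, polynomially large dimension $d$, and a total uplink of at most $d^2$ bits divided by a factor independent of $d$.

More generally, under heterogeneity of order $p\ge2$ and with $d^p$ in place of $d^2$, we obtain the lower bound
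$$\Omega\Big(M+M^{1-\frac1{2(p-1)}}\,\delta^{\frac1{p-1}}\,\Delta\,\varepsilon^{-\frac p{p-1}}\Big),$$
even when the losses differ by polynomials of degree $p$. A stateless method with messages of $O(d^{p-1})$ numbers matches it. For $p=2$ and under the same restrictions, we also find the optimal rate under the Polyak-Łojasiewicz condition for every condition number.

## 1 Introduction

In federated learning (FL), clients can compute a great deal locally but are expensive to contact. The goal is to solve
$$\min_{w\in\mathbb R^d} f(w)=\frac1M\sum_{m=1}^M f_m(w),\tag{1}$$
where client $m$ holds $f_m$. We are given a point $w_0$ with $f(w_0)-f_*\le\Delta$, where $f_*=\inf f$, and we seek $\hat w$ with $\|\nabla f(\hat w)\|\le\varepsilon$.

The SABER paper (Anonymous) argues for comparing clients through their Hessians instead of their gradients. With no smoothness assumption on $f$, SABER needs $O(M+\sqrt M\delta\Delta\varepsilon^{-2})$ contacts, counting its initial full gradient. This suggests going on to third and higher derivatives. Throughout, the norm of a tensor is its largest value on unit vectors, and $\|\cdot\|_F$ is the Frobenius norm.

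**Assumption 1** (Heterogeneity of order $p\ge2$). *Each $f_m$ is $p-1$ times continuously differentiable, and $\nabla^{p-1}(f_m-f)$ is $\delta$-Lipschitz.*

The case $p=2$ is the assumption behind SABER. In linear regression, one of its motivating examples, much more is true: $f_m-f$ is quadratic, so heterogeneity of every order above two vanishes. In centralized optimization, a bound on third derivatives lets gradient methods improve from $\varepsilon^{-2}$ to roughly $\varepsilon^{-7/4}$ (Carmon et al., 2017). One might expect the same gain here. We show that in the worst case there is none, unless the clients send about as much as a whole Hessian.

**Protocols.** In one *contact*, the server chooses a client, sends it any message, and receives a reply. Replies are prefix-free bit strings, and their total length is the *uplink*. All choices may be randomized and may be arbitrary measurable functions of the available information. Clients know their entire loss and may keep state. Budgets on contacts and uplink are enforced on every input.

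Define
$$\Gamma_p=1+\Delta\Big(\frac{\delta}{\sqrt M\,\varepsilon^p}\Big)^{\frac1{p-1}},\qquad \Gamma_{\rm PL}=1+\frac{\log(\Delta/\varepsilon)}{\log(1+\sqrt M\mu/\delta)}.$$
Constants $c,C>0$, and those hidden in asymptotic notation, depend only on $p$. Our lower bounds assume that $M$ exceeds a constant and that $d$ exceeds a polynomial in $M$ and the relevant $\Gamma$. We prove the following.

- Every protocol with uplink at most $c\,d^p/\Gamma_p^{p+1}$ needs $\Omega(M\Gamma_p)$ contacts, even if all heterogeneity above order $p$ vanishes (Theorem 1). For $p=2$, this is SABER's rate.
- For $p=2$ under the $\mu$-Polyak-Łojasiewicz (PŁ) condition, the corresponding bound is $\Omega(M\Gamma_{\rm PL})$ (Theorem 2). So SABER's linear rate is optimal when $\delta/\mu\ge\sqrt M$.
- A stateless method attains both bounds, using replies of $O(d^{p-1})$ numbers and exact local solves (Theorem 3).

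The exponent of $d$ in the uplink limit is sharp. If smooth losses differ by polynomials of degree $p$, each client can send its Taylor polynomial of degree $p$, which has $O(d^p)$ coefficients. The last client then knows $f$ up to a constant and finishes alone.

**Table 1:** Lower bounds that apply under second-order similarity.

| Reference | Objective | Algorithms covered | Bound |
|---|---|---|---|
| Arjevani & Shamir (2015) | strongly convex | arbitrary, $d^2/128$ bits | more than one round |
| Patel et al. (2022) | non-convex | zero-respecting | $\delta\Delta\varepsilon^{-2}$ rounds |
| Peng et al. (2026) | non-convex, PŁ | one gradient query per contact | $M\Gamma_2$, $M\Gamma_{\rm PL}$ contacts |
| **This work** | non-convex, PŁ, quadratic differences | arbitrary, $c\,d^2/\Gamma^3$ bits | $M\Gamma_2$, $M\Gamma_{\rm PL}$ contacts |

## 2 Related Work

**Lower Bounds in Optimization.** Arjevani & Shamir (2015) prove multi-round bounds for similar convex losses under a span assumption, and ask for multi-round bounds that do without it. The later bounds of Patel et al. (2022), Lin et al. (2023) and Wang (2026) also restrict how iterates are formed.

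The closest work is Peng et al. (2026), who settle the gradient-query complexity of individually smooth finite sums with sufficiently many components. We share their device of spreading each hidden direction over all clients at relative strength $M^{-1/2}$. The form of $\Gamma_{\rm PL}$, and the use of restarts to attain it, also appear there. However, each of their components is described by $O(d)$ signs, which a federated client could send in one message.

Chains of hidden directions and the exponent $p/(p-1)$ come from Carmon et al. (2020). Emmenegger et al. (2022) study higher-order oracles for finite sums. Geometrically weighted chains for PŁ functions are used by Yue et al. (2023) and Peng et al. (2026).

**Planted Signals.** Our clients hold spiked Gaussian tensors (Richard & Montanari, 2014), and we use the second-moment method below the detection threshold (Montanari et al., 2015). Dudeja & Hsu (2022) prove communication bounds for estimating a single spike. We need to show that many spikes can be found only in sequence. Our codebook lemma is inspired by soft covering (Wyner, 1975).

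**Methods.** Our upper bound combines SABER's subproblem with the short steps of SPIDER (Fang et al., 2018) and a Taylor correction at an anchor point, as in variance-reduced cubic regularization (Zhou et al., 2018).

## 3 A new hard instance

When losses differ by polynomials, every client knows their non-polynomial part, so nothing can be hidden there. We hide a chain of codewords in the polynomial coefficients instead. Each link is a rank-one tensor buried in noise. A public convex penalty keeps the variables near a polytope on which that noise is negligible.

Let $T$ be the length of the chain and $n$ the length of each vector. Set
$$\gamma=\frac1{24p},\quad \theta=\frac1{16p^2},\quad \beta=\frac{2p}\theta,\quad \kappa=\frac{\gamma^2\theta^2n}{256p},\quad N=\lceil e^{64\kappa}\rceil,\quad s=\theta\sqrt{\frac nM}.$$
All lemmas assume, with $C$ large enough, that
$$M\ge M_0:=\big(256p^2/(\gamma^2\theta)\big)^2,\qquad n\ge C(M+T^2).\tag{2}$$

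Let $\mathcal U=(\mathbb S^{n-1})^p$, with uniform measure $\sigma$ and points $u=(u^1,\dots,u^p)$. Put $\chi(u)=(u^1,\,u^2\otimes\dots\otimes u^p)$. Let $\mathcal Z$ be the set of $z$ with Euclidean norm at most $n^p$ and $|\langle z,\chi(u)\rangle|\le4\kappa$ for all $u\in\mathcal U$. Let $\mathcal G$ consist of the functions
$$F(u)=\eta+\sum_{m=1}^M\log\int e^{\langle z,\chi(u)\rangle}\,\nu_m(dz),$$
where $\eta\in\mathbb R$ and the $\nu_m$ are probability measures on $\mathcal Z$. Log-likelihoods of transcripts will turn out to have this form.

**Lemma 1.** There are codewords $a_1,\dots,a_N\in\mathcal U$ such that:

1. $|\langle a_i^j,a_{i'}^j\rangle|\le\gamma$ for all $i\ne i'$ and all $j$.
2. For all $F,F'\in\mathcal G$, the function $g=\min\{e^F,e^{F'},1\}$ satisfies $\frac1N\sum_ig(a_i)\ge\int g\,d\sigma-e^{-16\kappa}$.

Fix such a codebook, make it public, and let $\mathcal K\subset\mathbb R^{pn}$ be its convex hull. Set $u_0=a_1$ and draw $u_1,\dots,u_T$ independently and uniformly from the codebook. For $t=1,\dots,T$, client $m$ receives
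$$Y_{m,t}=sS_t+G_{m,t},\qquad S_t=u_t^1\otimes u_{t-1}^2\otimes\dots\otimes u_{t-1}^p,$$
where all entries of all the $G_{m,t}$ are independent standard Gaussians. Write $w=(x_1,\dots,x_T)$ with $x_t\in(\mathbb R^n)^p$, and fix $x_0=u_0$. The losses are
$$f_m=\psi+Q_m,\qquad Q_m(w)=-\frac1s\sum_{t=1}^TY_{m,t}(x_t^1,x_{t-1}^2,\dots,x_{t-1}^p),\tag{3}$$
for a public convex function $\psi$. The average $Q$ of the $Q_m$ has the same form, with $B_t=\frac1{Ms}\sum_mY_{m,t}$ in place of $Y_{m,t}/s$.

### 3.1 Locating the stationary points

Call the data *good* if the following hold for all indices:

- (G1) $\|Y_{m,t}\|\le2p\sqrt n$;
- (G2) $\|B_t\|\le\beta$;
- (G3) $|(B_t-S_t)(a_{i_1}^1,\dots,a_{i_p}^p)|\le\gamma$.

**Lemma 2.** The data are good with probability at least $1/2$. For good data, $\|\nabla^pQ_m\|\le\delta_0/2$, where $\delta_0=2\cdot p!\,\beta\sqrt M$. Hence $\|\nabla^p(f_m-f)\|\le\delta_0$, and this derivative is zero if $T=1$.

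The next lemma says that every nearly stationary point reveals the chain.

**Lemma 3.** There is a convex $C^\infty$ function $\psi$, independent of the data, such that for good data:

1. $f(w_0)-f_*\le2^{p+1}\beta T$ at $w_0=(a_1,\dots,a_1)$.
2. If $\|\nabla f(w)\|<1/(4\sqrt p)$, then the projection of $x_t$ onto $\mathcal K$ equals $u_t$ for every $t$.

### 3.2 Lower bound theory

Split a deterministic protocol into *phases* of
$$r=\lfloor\kappa/s^2\rfloor=\lfloor\gamma^2M/(256p)\rfloor\ge cM$$
contacts. Let $\Pi_t$ be the transcript after $t$ phases, or the symbol $\bot$ if (G1) fails.

For $\xi=(u_1,\dots,u_T)\in\mathcal U^T$, let $P_\xi^j$ be the law of the data when the spikes $S_{j+1},\dots,S_T$ are removed. The true law is $P_\xi^T$. We write $P^j_\xi(\tau)$ for the probability of a transcript $\tau$, and
$$\ell_t^{i,j}=P_\xi^i(\Pi_t)/P_\xi^j(\Pi_t).$$
Finally, let $\mathbb P_h$ be the experiment in which $u_1,\dots,u_h$ are random codewords, $u_{h+1},\dots,u_T$ are drawn from $\sigma$, and the data follow $P_\xi^T$. The real instance is $\mathbb P_T$.

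First, spikes drawn from $\sigma$ have little effect on a transcript.

**Lemma 4.** If the uplink is at most $cn^p/T$, then $\mathbb P_{t-1}(\ell_t^{T,t}>e^{2\kappa})\le9e^{-\kappa}$.

Second, one phase reaches too few clients to learn much about the current link.

**Lemma 5.** For every $\xi$, we have $P_\xi^t\big(\Pi_t\ne\bot,\ \ell_t^{t,t-1}>e^{9\kappa}\ell_{t-1}^{t,t-1}\big)\le2e^{-3\kappa}$.

Lemma 1 then lets us replace the uniform vectors by codewords, one per phase.

**Lemma 6.** Let $1\le k\le T$. Suppose a protocol uses at most $kr$ contacts and uplink at most $cn^p/T$, and outputs guesses $\hat u_k,\dots,\hat u_T$. Under $\mathbb P_T$, the probability that any guess is correct is at most $16Te^{-\kappa}\le1/20$.

**Theorem 1.** *Let $p\ge2$, $M\ge M_0$, $\delta,\Delta,\varepsilon>0$ and $d\ge C\Gamma_p(M+\Gamma_p^2)$. There are a convex $C^\infty$ function $\psi$ on $\mathbb R^d$ and a point $w_0$ with the following property. For every protocol with at most $cM\Gamma_p$ contacts and uplink at most $c\,d^p/\Gamma_p^{p+1}$, there are polynomials $Q_m$ of degree at most $p$ such that the losses $f_m=\psi+Q_m$ satisfy Assumption 1, $f(w_0)-f_*\le\Delta$, and*
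$$\Pr\big(\|\nabla f(\hat w)\|\le\varepsilon\big)\le1/10.$$

*Proof sketch.* After rescaling, Lemmas 2 and 3 permit a chain of length $T=\Theta(\Gamma_p)$. A stationary point reveals $u_T$, which by Lemma 6 takes more than $Tr$ contacts. Full proofs are in Appendix A. □

For $p=2$, the rescaled quadratics satisfy $\|\nabla^2Q_m\|\le\delta/2$. So $Q_m+\frac\delta2\|w\|^2$ is a least-squares loss up to a constant. The hard instance is therefore linear regression with the common regularizer $\psi-\frac\delta2\|w\|^2$.

### 3.3 A tight rate under the PŁ assumption

**Assumption 2.** *The objective is $\mu$-PŁ: $\|\nabla f(w)\|^2\ge2\mu(f(w)-f_*)$ for all $w$.*

Take $p=2$ and shrink the blocks geometrically. For $\varrho\in(0,1)$, use (3) with
$$\psi(w)=\frac L2\sum_{t=1}^T\operatorname{dist}(x_t,\varrho^t\mathcal K)^2,\qquad L=\frac{3\beta^2}{\gamma\varrho},\qquad w_0=(\varrho^ta_1)_{t\le T}.$$
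Given $w$, write the projection of $\varrho^{-t}x_t$ onto $\mathcal K$ as a convex combination of codewords, using the weight vector of least norm. Let $\hat u_t(w)$ be the first codeword of largest weight. Put $\Sigma_k=\sum_{t=k}^T\varrho^{2t-1}$.

**Lemma 7.** For good data, $f$ is PŁ with constant $(1/\varrho-1)/290$, and $f(w_0)-f_*\le3\Sigma_1$. If $\hat u_t(w)\ne u_t$ for all $t\ge k$, then $f(w)-f_*\ge\Sigma_k/8$.

**Theorem 2.** *Let $p=2$, $M\ge M_0$, $\delta,\mu>0$, $0<\varepsilon\le\Delta/100$ and $d\ge C\Gamma_{\rm PL}(M+\Gamma_{\rm PL}^2)$. There are a convex $C^1$ function $\psi$ and a point $w_0$ with the following property. For every protocol with at most $cM\Gamma_{\rm PL}$ contacts and uplink at most $c\,d^2/\Gamma_{\rm PL}^3$, there are quadratics $Q_m$ such that the losses $f_m=\psi+Q_m$ satisfy Assumptions 1 and 2, $f(w_0)-f_*\le\Delta$, and*
$$\Pr\big(f(\hat w)-f_*\le\varepsilon\big)\le1/10.$$

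When $\delta/\mu\ge\sqrt M$, the bound is $\Omega(\sqrt M\frac\delta\mu\log\frac\Delta\varepsilon)$. In this setting, Catalyst or any other acceleration scheme cannot improve SABER under the PŁ condition alone.

## 4 A matching method

Near an anchor point, exchanging Taylor polynomials turns heterogeneity of order $p$ into small heterogeneity of order two. We can then take SABER steps until the anchor becomes too distant.

**Algorithm 1.** Set $R=\big(\sqrt M\varepsilon/(100\delta)\big)^{1/(p-1)}$ and $\rho=R/M$. Repeat the following epoch.

1. Each client sends $\pi_m$, the Taylor polynomial of $f_m$ at $w_0$ of degree $p-1$, without its constant term. Let $\pi$ be their average, $g_m=f_m-\pi_m+\pi$ and $v_0=\nabla\pi(w_0)$.
2. If $\|v_0\|\le0.9\varepsilon$, return $w_0$.
3. For $k=0,\dots,M-1$:
   - Sample $m$ uniformly. If $k\ge1$, set $v_k=v_{k-1}+\nabla g_m(w_k)-\nabla g_m(w_{k-1})$.
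   - Client $m$ returns $v_k$ and
   $$w_{k+1}\in\operatorname*{argmin}_{\|w-w_k\|\le\rho}\Big\{g_m(w)+\langle v_k-\nabla g_m(w_k),w-w_k\rangle+\frac{\varepsilon}{4\rho}\|w-w_k\|^2\Big\}.$$
   - If $\|w_{k+1}-w_k\|<\rho$, leave the loop.
4. Replace $w_0$ by the last iterate.

**Theorem 3.** *Under Assumption 1, for all $M$ and $d$, Algorithm 1 returns $\hat w$ with $\|\nabla f(\hat w)\|\le\varepsilon$ after $O(M\Gamma_p)$ contacts in expectation. Each reply has $O(d^{p-1})$ numbers. If $p=2$, Assumption 2 holds and $\varepsilon\le\Delta/100$, then restarting the algorithm gives $f(\hat w)-f_*\le\varepsilon$ after $O(M\Gamma_{\rm PL})$ contacts in expectation.*

Markov's inequality converts these guarantees into fixed budgets. Appendix A.9 shows that $O(\log d)$ bits per number suffice when the other parameters are fixed and the derivatives grow polynomially in $d$, as on our hard instances. For large $d$, the method then fits within the uplink limits of Theorems 1 and 2.

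## 5 Conclusion

For many clients in high dimension, the message size determines which orders of similarity can be exploited. Replies of $O(d^{p-1})$ numbers make full use of order $p$. Higher orders bring no worst-case gain until the uplink approaches $d^p$ bits. In particular, SABER's non-convex rate remains optimal when clients differ only by quadratics.

The results have three limitations. We did not optimize constants, and our $M_0$ exceeds $10^{16}$, so the theorems concern rates and leave small $M$ open. The lower bounds impose no fixed bound on the higher derivatives of $f$ itself. They also impose no bound on the gradient variance across clients, so they do not address SABER's bounded-variance guarantee.

# A Theory

We use the following standard facts.

**(F1)** Let $Z$ be a standard Gaussian vector. A 1-Lipschitz function of $Z$ exceeds its mean by $y$ with probability at most $e^{-y^2/2}$. If $\Pr(Z\in A)\ge1/2$, then $\Pr(\operatorname{dist}(Z,A)\ge y)\le e^{-y^2/2}$ (Vershynin, 2018, Chapter 5).

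**(F2)** For $x$ uniform on $\mathbb S^{n-1}$ and a unit vector $e$, $\Pr(|\langle x,e\rangle|>\gamma)\le2e^{-n\gamma^2/2}$ (Ball, 1997).

**(F3)** For a function class $\mathcal F$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1N\sum_i\epsilon_ig(a_i)$, with independent $a_i\sim\sigma$ and independent uniform signs $\epsilon_i$. Then $\mathbb E\sup_g\big(\int g\,d\sigma-\frac1N\sum_ig(a_i)\big)\le2\mathfrak R(\mathcal F)$. Composing with an $L$-Lipschitz scalar map multiplies $\mathfrak R$ by at most $L$ (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9).

**(F4)** On a closed connected Riemannian manifold, suppose $\mathrm{Ric}-\mathrm{Hess}\,V\succeq\lambda>0$. Then the probability measure with density proportional to $e^V$ satisfies $\operatorname{Var}g\le\lambda^{-1}\mathbb E\|\nabla g\|^2$ (Bakry et al., 2014, Proposition 4.8.1).

### A.1 Proof of Lemma 1

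Draw the $a_i$ independently from $\sigma$. By (F2), part 1 fails with probability at most $2pN^2e^{-n\gamma^2/2}<1/2$.

For part 2, clip $\eta$ to the interval $|\eta|\le4M\kappa+n$. The sum of logarithms in $F$ is at most $4M\kappa$ in absolute value, so clipping changes $g$ by at most $e^{-n}$. Call the clipped class $\mathcal G_0$.

The linear class $\{\langle z,\chi(\cdot)\rangle:z\in\mathcal Z\}$ has $\mathfrak R\le n^p\sqrt{2/N}$. Exponentiating multiplies this bound by at most $e^{4\kappa}$. Taking mixtures does not change it. The mixtures are at least $e^{-4\kappa}$, so taking logarithms costs another factor $e^{4\kappa}$. Summing $M\le n$ terms and adding $\eta$ gives
$$\mathfrak R(\mathcal G_0)\le\frac{\sqrt2Mn^pe^{8\kappa}+4M\kappa+n}{\sqrt N}\le4n^{p+1}e^{-24\kappa}.$$

The map $y\mapsto\min\{e^y,1\}$ is 1-Lipschitz, and $\min\{y,y'\}=\frac12(y+y'-|y-y'|)$. So the clipped functions $g$ form a class of complexity at most $2\mathfrak R(\mathcal G_0)$. This class contains the constant 1, so the supremum in (F3) is nonnegative. By Markov's inequality, that supremum is at most $8\mathfrak R(\mathcal G_0)$ with probability at least $1/2$. Finally, $8\mathfrak R(\mathcal G_0)+2e^{-n}\le e^{-16\kappa}$ by (2). Both parts therefore hold together with positive probability. □

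### A.2 Proof of Lemma 2

For unit vectors, $1-\prod_j\langle x^j,y^j\rangle\le\sum_j(1-\langle x^j,y^j\rangle)$. The Sudakov–Fernique comparison (Vershynin, 2018) with a sum of $p$ independent Gaussian linear forms gives $\mathbb E\|G\|\le p\sqrt n$ for a standard Gaussian tensor. By (F1),
$$\Pr\big(\|G\|>(p+1)\sqrt n\big)\le e^{-n/2}.\tag{4}$$

The tensor $B_t-S_t$ is a standard Gaussian tensor divided by $\theta\sqrt n$. Hence (G1) or (G2) fails with probability at most $(M+1)Te^{-n/2}$. Condition (G3) fails with probability at most $2TN^pe^{-\gamma^2\theta^2n/2}$. By (2), the sum is below $1/2$.

The value of $\nabla^pQ_m$ on $p$ unit vectors is a sum over the $p!$ ways to assign them to the tensor slots. Different links use disjoint variables. By Cauchy–Schwarz over $t$, each assignment contributes at most $\max_t\|Y_{m,t}\|/s\le\beta\sqrt M$. If $T=1$, then $Q_m$ is linear. □

### A.3 Proof of Lemma 3

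Let $\phi_0(x)=\frac Lp\operatorname{dist}(x,\mathcal K)^p$, with $L\ge p2^p\beta$ a constant chosen below. Write $e=\operatorname{dist}(x,\mathcal K)$. The gradient $\nabla\phi_0(x)$ has norm $Le^{p-1}$ and is an outward normal to $\mathcal K$ at the projection of $x$. On the unit ball around $x$, the gradient is Lipschitz with constant $L(p-1)(1+e)^{p-2}$.

Convolve $\phi_0$ with a symmetric smooth density supported in the ball of radius $\gamma/(pL)$. The result $\phi$ is convex and smooth, and
$$\phi\ge\phi_0,\qquad\phi\le1\text{ on }\mathcal K,\qquad\|\nabla\phi(x)-\nabla\phi_0(x)\|\le\gamma(1+e)^{p-1}.$$
Set $\psi(w)=\sum_t\phi(x_t)$. Let $z_t$ be the projection of $x_t$ onto $\mathcal K$, and let $e_t=\|x_t-z_t\|$, with $e_0=0$.

*Part 1.* By (G2),
$$|Q(w)|\le\beta\sum_t(1+e_t)(1+e_{t-1})^{p-1}\le2^p\beta\sum_t(1+e_t^p).$$
Thus $f\ge-2^p\beta T$, while $f(w_0)\le(1+\beta)T$.

*Part 2.* Suppose $\|\nabla f(w)\|\le1$, and now let $e=\max_te_t$. Every block of $\nabla Q(w)$ has norm at most $p\beta(1+e)^{p-1}$. A block attaining the maximum therefore gives
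$$Le^{p-1}\le(2+p\beta)(1+e)^{p-1}.$$
Choose $L$, depending only on $p$, so large that this forces $p\beta((1+e)^{p-1}-1)\le\gamma$. The left side of the last inequality bounds $\|\nabla_tQ(w)-\nabla_tQ(z)\|$. Consequently,
$$\|\nabla_tf(w)-\nabla\phi_0(x_t)-\nabla_tQ(z)\|\le3\gamma\quad\text{for all }t.\tag{5}$$

Suppose $t$ is the first index with $z_t\ne u_t$. Write $z_t=(1-\lambda)u_t+\lambda\bar u_t$, where $\lambda>0$ and $\bar u_t$ is a convex combination of the other codewords. Since $\nabla\phi_0(x_t)$ is an outward normal at $z_t$, we have $\langle\nabla\phi_0(x_t),\bar u_t-u_t\rangle\ge0$. Also,
$$\langle\nabla_tQ(z),\bar u_t-u_t\rangle=B_t(u_t^1-\bar u_t^1,u_{t-1}^2,\dots,u_{t-1}^p)+\sum_{j=2}^pB_{t+1}(z_{t+1}^1,z_t^2,\dots,u_t^j-\bar u_t^j,\dots,z_t^p),$$
where the sum is absent if $t=T$.

By (G3) and multilinearity, replacing $B$ by $S$ changes each term by at most $2\gamma$. After this replacement, the first term is at least $1-\gamma$. Each other term is a number in $[0,2]$ times a product of numbers in $[-\gamma,1]$, so it is at least $-2\gamma$. The displayed quantity is therefore at least $1-4p\gamma$.

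Since $\|\bar u_t-u_t\|\le2\sqrt p$, inequality (5) gives $2\sqrt p\,\|\nabla f(w)\|\ge1-10p\gamma\ge1/2$. □

### A.4 Proof of Lemma 4

Put $\bar s=s\sqrt M=\theta\sqrt n$, and define the convex function
$$\varphi(H)=\log\int e^{\bar sH(x^1,\dots,x^p)}\,d\sigma(x).$$

**Step 1: if $\|H\|\le4p\sqrt n$, then $\|\nabla\varphi(H)\|_F\le Cn^{1-p/2}$.**

Consider the probability measure on $\mathcal U$ proportional to $e^{\bar sH(x)}d\sigma$. Along a geodesic with velocity $v$, the second derivative of $\bar sH(x)$ is bounded in absolute value by
$$\bar s\|H\|\Big(\sum_j\|v^j\|\Big)^2\le4p^2\theta n\|v\|^2=\frac n4\|v\|^2.$$
The Ricci curvature of $\mathcal U$ is $n-2$, so (F4) applies with $\lambda=n/2$.

We claim that every multilinear form $V$ in $q\ge1$ of the vectors $x^j$ satisfies
$$\operatorname{Var}V\le q!\,(2/n)^q\|V\|_F^2.$$
A form in $q$ vectors with $1\le q<p$ has mean zero. Indeed, negating one vector that it uses and one that it does not use preserves the measure and negates the form. Now $\|\nabla V\|^2$ is at most the sum of the squared Euclidean partial derivatives. These are forms in $q-1$ vectors, so they are centered, or constant when $q=1$. Their squared Frobenius norms sum to $q\|V\|_F^2$. The claim follows from (F4) by induction on $q$.

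The case $q=p$ says that $\nabla^2\varphi(H)\preceq\bar s^2p!(2/n)^pI$. The same bound holds on the segment from $0$ to $H$. Since $\nabla\varphi(0)=0$ and $\|H\|_F\le n^{(p-1)/2}\|H\|\le4pn^{p/2}$, integration proves Step 1.

**Step 2: a second moment.**

The lemma is trivial for $t=T$, so let $t<T$. Condition on $u_1,\dots,u_{t-1}$ and $u_t^1$. This fixes $P:=P_\xi^t$. Under $\mathbb P_{t-1}$, the spikes $S_{t+1},\dots,S_T$ are then independent tensor products of independent uniform unit vectors.

Let $\bar Y_j=M^{-1/2}\sum_mY_{m,j}$. Then
$$\frac{dP_\xi^T}{dP}=\exp\sum_{j>t}\big(\bar s\langle S_j,\bar Y_j\rangle-\bar s^2/2\big).$$
Let $\mathcal A$ be the event that $\|\bar Y_j\|\le2p\sqrt n$ for all $j>t$. By (4), $P_\xi^T(\mathcal A^c)\le Te^{-n/2}$. Put $\tilde P_\xi(\tau)=P_\xi^T(\Pi_t=\tau,\ \mathcal A)$.

Take independent data sets $Y,Y'\sim P$, and define
$$H_j=\bar Y_j+\bar Y_j',\qquad\Phi(H)=\sum_{j>t}(\varphi(H_j)-\bar s^2),\qquad D=\frac{\mathbf 1[\Pi_t(Y)=\Pi_t(Y')]}{P(\Pi_t(Y))}.$$
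Expanding the square gives
$$W:=\mathbb E_\xi\sum_\tau\frac{\tilde P_\xi(\tau)^2}{P(\tau)}=\mathbb E\big[D\,e^{\Phi(H)}\,\mathbf 1[Y,Y'\in\mathcal A]\big].$$
We have $\mathbb ED=1$. Also, $\mathbb ED^2$ is the number of values that $\Pi_t$ takes with positive probability. For uplink $b$, this is at most $2^{b+1}$.

Since $\mathbb Ee^{\Phi(H)}=1$, the set $\{\Phi\le\log2\}$ has probability at least $1/2$. Suppose $Y,Y'\in\mathcal A$ and $\Phi(H)>\kappa$. By convexity and Step 1, the Frobenius distance from $H$ to that set is at least
$$\frac{\kappa-\log2}{C\sqrt T\,n^{1-p/2}}.$$
The entries of $H$ are independent $\mathcal N(0,2)$ variables. By (F1), the supposed event has probability at most $e^{-c_1n^p/T}$ for some $c_1=c_1(p)>0$.

Whenever $Y,Y'\in\mathcal A$, we also have $\Phi(H)\le nT$. Cauchy–Schwarz now yields
$$W\le e^\kappa+e^{nT}\big(2^{b+1}e^{-c_1n^p/T}\big)^{1/2}\le2e^\kappa,$$
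provided $b\le c_1n^p/(2T)$ and $n\ge CT^2$.

**Step 3: the tail bound.**

Consider a transcript with $P_\xi^T(\tau)>e^{2\kappa}P(\tau)$. If $\tilde P_\xi(\tau)\ge P_\xi^T(\tau)/2$, then $P_\xi^T(\tau)\le4e^{-2\kappa}\tilde P_\xi(\tau)^2/P(\tau)$. Otherwise, $P_\xi^T(\tau)\le2(P_\xi^T(\tau)-\tilde P_\xi(\tau))$. Summing over these transcripts and averaging over $\xi$ gives at most
$$4e^{-2\kappa}W+2Te^{-n/2}\le9e^{-\kappa}.\qquad□$$

### A.5 Proof of Lemma 5

For a transcript $\tau\ne\bot$, let $E_m^\tau$ be the set of inputs of client $m$ that satisfy (G1) and produce its replies in $\tau$. The clients' inputs are independent given $\xi$, so
$$P_\xi^j(\tau)=\prod_{m=1}^MP_\xi^j(Y_m\in E_m^\tau).\tag{6}$$

Fix a set $J$ of at most $r$ clients. Let $P^J$ be obtained from $P_\xi^t$ by removing the spike $S_t$ from those clients. Put $Z_i^J=P_\xi^t(\Pi_i)/P^J(\Pi_i)$. Under $P_\xi^t$, Jensen's inequality gives
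$$\mathbb EZ_t^J\le\mathbb E_{P^J}\Big(\frac{dP_\xi^t}{dP^J}\Big)^2=e^{|J|s^2}\le e^\kappa.$$
Moreover, $\mathbb E[1/Z_{t-1}^J]\le1$.

There are at most $2^M\le e^\kappa$ sets $J$. By Markov's inequality, outside an event of probability $2e^{-3\kappa}$, all of them satisfy $Z_t^J\le e^{5\kappa}$ and $Z_{t-1}^J\ge e^{-4\kappa}$.

Now let $J$ be the set contacted in phase $t$. The sets $E_m^\tau$ of the other clients do not change during this phase. Hence (6) gives $\ell_t^{t,t-1}/\ell_{t-1}^{t,t-1}=Z_t^J/Z_{t-1}^J\le e^{9\kappa}$. □

### A.6 Proof of Lemma 6

Fix the protocol's coins, and pad it to exactly $kr$ contacts with empty replies. Let $\mathbb E_h$ denote expectation under $\mathbb P_h$, and define
$$\epsilon_t=\mathbb P_t\big(\Pi_t\ne\bot,\ \ell_t^{T,t}>e^{3\kappa}\big).$$
By (4), the symbol $\bot$ has probability at most $MTe^{-n/2}\le e^{-\kappa}$ under every $P_\xi^j$. In particular, $\epsilon_0=0$.

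**One phase.** Let $1\le t\le k$, and consider the identity
$$\ell_t^{T,t-1}=\ell_t^{T,t}\cdot\frac{\ell_t^{t,t-1}}{\ell_{t-1}^{t,t-1}}\cdot\ell_{t-1}^{t,T}\cdot\ell_{t-1}^{T,t-1}.$$
Work under $\mathbb P_{t-1}$ and discard the event $\Pi_t=\bot$. We bound the four factors in turn.

- The first exceeds $e^{2\kappa}$ with probability at most $9e^{-\kappa}$, by Lemma 4.
- The event that the first is at most $e^{2\kappa}$ but the second exceeds $e^{9\kappa}$ has probability at most $e^{2\kappa}\cdot2e^{-3\kappa}$. This follows from Lemma 5 by changing measure from $P^t_\xi$ to $P^T_\xi$.
- The third has mean at most 1, so it exceeds $e^\kappa$ with probability at most $e^{-\kappa}$.
- The fourth exceeds $e^{3\kappa}$ with probability $\epsilon_{t-1}$.

Outside these events, $\ell_t^{T,t}\le e^{2\kappa}$ and $\ell_t^{T,t-1}\le e^{15\kappa}$. Define, summing over the values of $\Pi_t$ that have positive probability,
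$$U_t(\xi)=\sum_{\tau\ne\bot}\min\big\{P_\xi^T(\tau),\ e^{2\kappa}P_\xi^t(\tau),\ e^{15\kappa}P_\xi^{t-1}(\tau)\big\}.$$
We have shown that
$$\mathbb E_{t-1}U_t\ge1-\epsilon_{t-1}-13e^{-\kappa}.\tag{7}$$

**Inserting a codeword.** Let $h\ge t$, and fix all of $\xi$ except $u_h$. Then $P_\xi^{t-1}$ is fixed. Write each factor in (6) as an integral over $E_m^\tau$ against the standard Gaussian measure. The integrand depends on $u_h$ only through
$$\exp\big(s\langle S_h,Y_{m,h}\rangle\mathbf 1[h\le j]+s\langle S_{h+1},Y_{m,h+1}\rangle\mathbf 1[h<j]\big)=e^{\langle z,\chi(u_h)\rangle},$$
where $z$ is determined by $Y_m$ and the fixed vectors.

By (G1) and $M\ge M_0$, the exponent is at most $4ps\sqrt n\le4\kappa$ in absolute value, and $z$ has Euclidean norm at most $n^p$. So $z\in\mathcal Z$. After normalizing the remaining part of the integrand to a probability measure, we see that $u_h\mapsto\log P_\xi^j(\tau)$ belongs to $\mathcal G$.

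Each term of $U_t$ therefore equals $e^{15\kappa}P_\xi^{t-1}(\tau)\min\{e^F,e^{F'},1\}$ for some $F,F'\in\mathcal G$. Applying Lemma 1 to each term and summing gives
$$\mathbb E_hU_t\ge\mathbb E_{h-1}U_t-e^{-\kappa}\qquad(t\le h\le T).\tag{8}$$

**Induction.** The transcripts with $P_\xi^T(\tau)>e^{3\kappa}P_\xi^t(\tau)$ contribute at most $e^{-\kappa}$ to $U_t$. Hence $\mathbb E_tU_t\le1-\epsilon_t+e^{-\kappa}$. Together with (7) and (8), this gives $\epsilon_t\le\epsilon_{t-1}+15e^{-\kappa}$. Now apply (7) with $t=k$, and then (8) for $h=k,\dots,T$, to obtain
$$\mathbb E_TU_k\ge1-15Te^{-\kappa}.$$

The law $P_\xi^{k-1}$ does not depend on $u_k,\dots,u_T$, and the guesses are functions of the transcript. So the probability that $\Pi_k=\bot$ or some guess is correct is at most
$$1-\mathbb E_TU_k+e^{15\kappa}\,T/N\le16Te^{-\kappa}.\qquad□$$

### A.7 Proof of Lemma 7

Let $A=\nabla^2Q$. This matrix is block diagonal, with one block for each pair $(x_{t-1}^2,x_t^1)$, $t\ge2$, and zero blocks for $x_1^1$ and $x_T^2$. We have $\|A\|\le\beta\le L/2$. Define the quadratic
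$$\tilde Q(z)=\min_w\big\{Q(w)+\tfrac L2\|w-z\|^2\big\},\qquad\nabla\tilde Q(z)=L(LI+A)^{-1}\nabla Q(z).$$

Given $w$, let $z$ be its projection onto $\prod_t\varrho^t\mathcal K$, and let $g=\nabla f(w)=(LI+A)(w-z)+\nabla Q(z)$. Completing the square gives
$$\tilde Q(z)\le f(w)\le\tilde Q(z)+\|g\|^2/L,\qquad L(LI+A)^{-1}g=L(w-z)+\nabla\tilde Q(z).\tag{9}$$

Write $z_t=\varrho^t((1-\lambda_t)u_t+\lambda_t\bar u_t)$, where $1-\lambda_t$ is the weight of $u_t$ and $\bar u_t$ is a convex combination of the other codewords. Put $\lambda_0=0$ and $D_t=\langle\nabla_t\tilde Q(z),\bar u_t-u_t\rangle$. We have
$$\langle\nabla_tQ(z),\bar u_t-u_t\rangle=B_t(u_t^1-\bar u_t^1,z_{t-1}^2)+B_{t+1}(z_{t+1}^1,u_t^2-\bar u_t^2).$$
By (G3) and Lemma 1, the first term is within $4\gamma\varrho^{t-1}$ of $\varrho^{t-1}(1-\lambda_{t-1})$. The second is within $4\gamma\varrho^{t+1}$ of $\varrho^{t+1}(1-\lambda_{t+1})$, and is absent if $t=T$.

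On the pair $(x_{t-1}^2,x_t^1)$, the difference $\nabla Q-\nabla\tilde Q=A(LI+A)^{-1}\nabla Q$ has norm at most $(2\beta/L)\sqrt2\beta\varrho^{t-1}\le\gamma\varrho^{t-1}$. So passing from $Q$ to $\tilde Q$ changes the inner product by at most $4\gamma\varrho^{t-1}$. Since $12\gamma=1/4$,
$$\varrho^{t-1}\big(\tfrac34-\lambda_{t-1}\big)\le D_t\le\tfrac94\varrho^{t-1}.\tag{10}$$
This argument is valid for any values $\lambda_t\in[0,1]$.

Let $z^*=(\varrho^tu_t)_t$. Because $\tilde Q$ is quadratic, $\tilde Q(z)-\tilde Q(z^*)$ equals its gradient at the midpoint paired with $z-z^*$. At the midpoint every $\lambda_t$ is halved, so (10) gives
$$\tfrac14\sum_t\varrho^{2t-1}\lambda_t\le\tilde Q(z)-\tilde Q(z^*)\le\tfrac94\sum_t\varrho^{2t-1}\lambda_t.\tag{11}$$
By (9) and (11), $f\ge\tilde Q(z^*)$. Since $\psi(w)\le\frac L2\|w-z^*\|^2$, we conclude that $f_*=\tilde Q(z^*)$.

*Wrong guesses.* If $\hat u_t(w)\ne u_t$, then $\lambda_t\ge1/2$. The last claim of the lemma follows from (9) and (11).

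*Initial gap.* At $w_0$ we have $g=\nabla Q(w_0)$, so $\|g\|^2/L\le2\beta^2\sum_t\varrho^{2t-2}/L\le\gamma\Sigma_1$. Hence $f(w_0)-f_*\le3\Sigma_1$.

*PŁ inequality.* If all $\lambda_t$ vanish, then $f(w)-f_*\le\|g\|^2/L\le\varrho\|g\|^2$. Otherwise, let $t$ be the first index with $\lambda_t>0$. Pair the identity in (9) with $\bar u_t-u_t$ in block $t$. The term $L(w-z)$ contributes a nonnegative amount, so (10) gives $6\|g\|\ge\frac34\varrho^{t-1}$. Therefore
$$f(w)-f_*\le\frac{\|g\|^2}L+\frac94\cdot\frac{\varrho^{2t-1}}{1-\varrho}\le\frac{145\varrho}{1-\varrho}\|g\|^2.\qquad□$$

### A.8 Proofs of Theorems 1 and 2

In both proofs we take $n=\lfloor d/(pT)\rfloor$, leave the remaining coordinates unused, and rescale the losses to $\alpha f_m(\omega w)$. The hypotheses on $d$ and on the uplink then imply (2) and the uplink condition of Lemma 6. By Lemmas 2 and 6, conditional on good data, some guess is correct with probability at most $1/10$. So for some fixed good data set, this probability over the protocol's coins is at most $1/10$.

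*Theorem 1.* Use Lemma 3 with $\alpha=\Delta/(2^{p+1}\beta T)$ and $\alpha\omega=8\sqrt p\,\varepsilon$. The initial gap is at most $\Delta$, and any $\varepsilon$-stationary point determines $u_T$. The heterogeneity is zero if $T=1$. Otherwise, it is at most
$$\alpha\omega^p\delta_0=C\sqrt M\,\varepsilon^p(T/\Delta)^{p-1}.$$
So Assumption 1 holds for $T=\max\{1,\lfloor c_2(\Gamma_p-1)\rfloor\}$, with $c_2=c_2(p)$ small enough. Apply Lemma 6 with $k=T$, noting that $T=\Theta(\Gamma_p)$ and $Tr\ge cM\Gamma_p$. □

*Theorem 2.* Use Lemma 7 with
$$\frac1\varrho=1+\frac{290\,\delta_0\mu}\delta,\qquad k=\Big\lceil\frac{\log(\Delta/(48\varepsilon))}{2\log(1/\varrho)}\Big\rceil,\qquad T=2k,\qquad\alpha=\frac\Delta{3\Sigma_1},\qquad\alpha\omega^2=\frac\delta{\delta_0}.$$
Assumptions 1 and 2 hold, and the initial gap is at most $\Delta$. For $y>0$ and $C\ge1$, we have $\log(1+y)\le\log(1+Cy)\le C\log(1+y)$. Hence $k=\Theta(\Gamma_{\rm PL})$.

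Since $T=2k$, we have $\Sigma_k\ge\frac12\varrho^{2(k-1)}\Sigma_1$. If all the guesses with $t\ge k$ are wrong, the rescaled suboptimality is at least $\Delta\varrho^{2(k-1)}/48>\varepsilon$. Apply Lemma 6. □

### A.9 Proof of Theorem 3

Put $\zeta=\varepsilon/100=\delta R^{p-1}/\sqrt M$. Condition on the start of an epoch that does not stop at step 2. All its subproblems lie in the ball of radius $R$ around $w_0$. The $g_m$ average to $f$. By Taylor's theorem, $\nabla(g_m-f)$ is $\delta R^{p-2}$-Lipschitz on that ball.

It follows that $v_k-\nabla f(w_k)$ is a martingale. It starts at zero and has at most $M$ increments, each of norm at most $\delta R^{p-2}\rho=\zeta/\sqrt M$. Let
$$Z=\zeta+\max_k\|v_k-\nabla f(w_k)\|.$$
Doob's $L^2$ inequality gives $\mathbb EZ\le3\zeta$. Below we use only $\mathbb EZ\le7\zeta$.

On the feasible ball of each subproblem, the gradient of its first two terms differs from $\nabla f$ by at most $Z$. Comparing $w_{k+1}$ with $w_k$ gives
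$$f(w_{k+1})-f(w_k)\le Z\rho-\frac\varepsilon{4\rho}\|w_{k+1}-w_k\|^2.$$
If $w_{k+1}$ is an interior solution, then also $\|\nabla f(w_{k+1})\|\le\varepsilon/2+Z$.

Let $w^+$ be the next anchor, and let $\mathcal S$ be the event that the algorithm stops there. If $\mathcal S$ fails and $Z\le\varepsilon/4$, then all $M$ steps have length $\rho$. This happens with probability at least $1-\Pr(\mathcal S)-4\mathbb EZ/\varepsilon$. Therefore
$$\mathbb E\Big[f(w^+)-f(w_0)-\frac{\varepsilon R}4\mathbf 1_{\mathcal S}\Big]\le2R\,\mathbb EZ-\frac{\varepsilon R}4\le-\frac{\varepsilon R}{10}.$$
Every partial sum of the bracketed quantities over epochs is at least $-\Delta-\varepsilon R/4$. So the expected number of such epochs is at most $10\Delta/(\varepsilon R)+3=O(\Gamma_p)$. Each uses at most $2M$ contacts, and the final test uses $M$ more.

*Restarts.* Put $y=\sqrt M\mu/\delta$ and $\Delta_j=\Delta/(2+y)^j$. From a point with gap at most $\Delta_j$, run Algorithm 1 to gradient norm $\sqrt{2\mu\Delta_{j+1}}$. By Assumption 2, the output has gap at most $\Delta_{j+1}$. Each run takes $O(M(1+1/y))$ expected contacts, and $\lceil\log(\Delta/\varepsilon)/\log(2+y)\rceil$ runs suffice. The total is $O(M\Gamma_{\rm PL})$ both for $y\le1$ and for $y>1$. □

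**Finite precision.** Suppose that $G$ bounds the derivatives of each $f_m$ of orders $1,\dots,p-1$, and the Lipschitz constant of $\nabla f_m$, on the balls visited within the contact budget. Round the messages as follows.

- Round $\pi_m$ finely enough that the Lipschitz bound on $\nabla(g_m-f)$ at most doubles. Define $g_m$ using the rounded polynomials, so that the $g_m$ still average to $f$.
- Round the $v_k$ with total error at most $\zeta/2$ per epoch.
- Round each step toward zero, changing $\nabla f$ by at most $\zeta/2$ and $f$ by at most $\zeta\rho/2$. One extra bit reports whether the exact solution was interior.

The inequalities above then hold, with the exact step lengths, for a variable $Z$ with $\mathbb EZ\le6\zeta+\zeta$. The test in step 2 has enough slack for the error in $v_0$. The number of bits per transmitted number is logarithmic in $d$, $M$, $G$, $R^{\pm1}$ and $\varepsilon^{\pm1}$. On our hard instances, $G$ is polynomial in $d$ when the other parameters are fixed, provided we use a product density for the convolution in A.3.
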